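\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\err}{\mathop{\rm err}}
\newcommand{\cl}[1]{\left\langle #1\right\rangle}
\newcommand{\PD}{\mathcal P}
\newcommand{\Good}{\mathcal G}
\newcommand{\Res}{\mathcal R}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Matrix-Free Equilibration in Few Rounds:\\
A Sharp Tradeoff for Well-Scalable Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that matrix-free equilibration is inherently sequential. A randomized
method that multiplies an $n\times n$ matrix and its transpose by $r$
successive blocks of vectors needs $\Omega(n^{1/r}/r^2)$ vectors per block to
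reach RMS equilibration error $1/2$. This holds even for positive definite
matrices that are diagonal scalings of a near-identity matrix. We give a method
that matches the bound to within a factor $O(\log^2 n)$, for each fixed $r$ and
fixed accuracy, on positive definite matrices that can be symmetrically scaled
to bounded condition number. Bounding the condition number is harder than
reducing the RMS error: it needs $\Omega(n^{1/\lceil r/2\rceil}/r^2)$ vectors
per block, so two rounds are essentially no better than reading the matrix.
The results are asymptotic and assume exact arithmetic. The hard matrices are
badly scaled, with entries up to $n^{O(2^r)}$.
\end{abstract}

\section{Equilibration in rounds}

To equilibrate $A\in\reals^{n\times n}$ is to find nonnegative diagonal $D$ and
$E$ for which every row and column of $B=DAE$ has $\ell_2$-norm one. Following
Diamond and Boyd \cite{DB}, we judge an approximate solution by the condition
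number $\kappa(B)$ and by the RMS error
\[
\err(B)=\left(\frac1{2n}\sum_{i=1}^n
\left((\|B^Te_i\|_2-1)^2+(\|Be_i\|_2-1)^2\right)\right)^{1/2}.
\]
A matrix-free method has $r$ \emph{rounds} and \emph{width} $k$ if it chooses
$r$ queries $X\in\reals^{n\times k}$ in turn, receives $AX$ and $A^TX$ after
each, and then outputs $D$ and $E$. Each query may depend on earlier answers
and on random choices. Arithmetic is exact, and all other computation is free.

Diamond and Boyd, building on work of Bradley and Murray \cite{BM}, apply
projected stochastic gradient descent to a regularized equilibration problem.
Their method has constant width and uses one round per iteration. They prove an
$O(1/t)$ rate, with a constant that depends on the entries of $A$ and on the
permitted range of scalings, and observe that tens of iterations are enough in
practice. Two improvements suggest themselves. One is a bound on the number of
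iterations that depends only on the accuracy. The other is to perform the
products in a few large blocks, since products in the same block can be done in
parallel or in one pass over the data.

Experience with diagonal estimation makes the second improvement look
plausible. The standard estimator \cite{BKS} uses one round, and Amsel et al.\
\cite{Amsel} show that, for error measured in the Frobenius norm, more rounds
can improve only the constant. Equilibration differs in that it needs relative
accuracy at scales that are not known in advance. Lower bounds on rounds are
known for other problems. Kacham and Woodruff \cite{KW} prove them for low-rank
recovery and approximation. The closest work in technique is that of Assadi,
Kol, and Zhang \cite{AKZ}, who extend \cite{ANRW} to show that approximate
matching in $r$ rounds of broadcasts needs $\Omega(n^{1/20^{r+1}})$ bits per
vertex. We borrow their plan of hiding many independent subproblems behind a
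small set of decoy vertices and eliminating one round at a time. Their analysis
counts bits, and so does not apply to real-valued products. We know of no
earlier tradeoff between rounds and products for equilibration.

In this paper we rule out both improvements, and find the tradeoff on the class
of matrices for which diagonally preconditioned conjugate gradients works best.
Let $\PD_n(K)$ be the set of $n\times n$ symmetric positive definite $A$ with
$\kappa(SAS)\le K$ for some positive diagonal $S$. Fix $K>1$ and
$0<\epsilon\le1/2$. We prove the following bounds on the width needed to
succeed with probability $9/10$ on every matrix in $\PD_n(K)$.
\[
\begin{array}{l|l|l}
\mbox{goal}&\mbox{lower bound}&\mbox{upper bound}\\ \hline
\err(DAE)\le\epsilon&\Omega(n^{1/r}/r^2)&O(r^4n^{1/r}\log^2n)\\
\kappa(DAE)\le2K^2&\Omega(n^{1/\lceil r/2\rceil}/r^2)&O(rn^{8/r}\log^2n)
\end{array}
\]
The last upper bound is for $r$ divisible by four, and assumes that some
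positive lower bound on the diagonal of $A$ is known. Neither upper bound
depends on how badly $A$ is scaled. The lower bounds of course also apply to
methods for general matrices.

\section{Lower bounds via masking}

All matrices in this section are symmetric, so the answer to a query is just
$AX$. We identify a matrix indexed by $V\subseteq\{1,\ldots,n\}$ with its
extension by zeros, and write $X_i$ for row $i$ of $X$. We assume $n\ge7$,
which the hypotheses of both theorems will imply.

\subsection{Masks}

Given $b_0\ge1$, define for $h\ge1$
\[
\sigma_h=n^5b_{h-1},\qquad \lambda_h=\sigma_h+4n^4\sigma_h^2,\qquad
b_h=b_{h-1}+\sigma_h+\lambda_h.
\]
A \emph{mask} of level $h$ on $V$, with \emph{marked set} $F\subseteq V$, is a
random symmetric matrix formed as follows. The entries $(i,j)\in V\times V$
with $i\le j$ and at least one index in $F$ are independent and uniform on
$[-\sigma_h,\sigma_h]$. Entries with neither index in $F$ are zero. We then add
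$\lambda_h$ to the diagonal entries indexed by $F$.

\begin{lemma}\label{lem:pd}
Let $A$ be a diagonal matrix with diagonal entries in $[1,b_0]$, plus masks of
level at most $h$, where masks of the same level lie on disjoint sets. Then
$|A_{ij}|\le b_h$ and $A\in\PD_n(1+3/n)$.
\end{lemma}

\begin{proof}
Each entry receives at most one contribution per level, which gives the first
claim. Masks have nonnegative diagonals, so $A_{ii}\ge1$. For $i\ne j$ with
$A_{ij}\ne0$, let $\ell$ be the highest level contributing to $A_{ij}$. Then
$|A_{ij}|\le2\sigma_\ell$, and one of $A_{ii}$, $A_{jj}$ is at least
$4n^4\sigma_\ell^2$. Hence $|A_{ij}|\le n^{-2}(A_{ii}A_{jj})^{1/2}$. After
scaling to unit diagonal, the eigenvalues lie in $[1-1/n,1+1/n]$ by
Gershgorin's theorem.
\end{proof}

A mask does not touch the entries between unmarked indices, but it can still
hide them from a query $X$. Call $i$ \emph{covered} by $F$ if
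$X_i=\sum_{f\in F}c_{if}X_f$ for some coefficients with $|c_{if}|\le1$.

\begin{lemma}\label{lem:hide}
Fix $X$ and $F\subseteq V$, and let $G$ be a mask of level $h$ on $V$ with
marked set $F$. There is a matrix $P$, depending only on $X$ and $F$, with the
following property. Let $S$ be any fixed symmetric matrix with
$|S_{ij}|\le b_{h-1}$ whose nonzero rows have covered indices in $V$. Then
$P^TSPX=0$, and the laws of $G+S$ and $G+P^TSP$ are within $2/n$ in total
variation.
\end{lemma}

\begin{proof}
Let $C_{if}=c_{if}$ for covered $i$ and $f\in F$, let the other entries of $C$
be zero, and put $P=I-C$. The covered rows of $PX$ vanish, so $SPX=0$. The
difference
\[
P^TSP-S=-C^TS-SC+C^TSC
\]
is symmetric, vanishes on pairs of unmarked indices, and has entries of
magnitude at most $3n^2b_{h-1}$. Adding it to $G$ therefore only shifts the
independent uniform entries of $G$, of which there are at most $n^2$. A shift
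by $d$ changes the law of one entry by at most $|d|/(2\sigma_h)$. The total is
at most $3n^4b_{h-1}/(2\sigma_h)\le2/n$.
\end{proof}

Once $S$ is replaced with $P^TSP$, the answer to $X$ does not involve $S$, and
a later query $Y$ amounts to a query $PY$ to $S$ of the same width. The method
has lost a round. We next show that most indices are covered. Part (b) below is
the uniform sampling argument for leverage scores of Cohen et al.\
\cite{Cohen}.

\begin{lemma}\label{lem:cover}
Fix a matrix $X$ with $k$ columns and rows indexed by $V$.
\begin{enumerate}
\item[(a)] In any partition of $V$, all but at most $2k$ blocks $T$ have all
their indices covered by $V\setminus T$.
\item[(b)] If $F$ contains each index independently with probability $\eta$,
the expected number of indices not covered by $F$ is at most $2k/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The orthogonal projector $H$ onto the range of $X$ has trace at most $k$, so
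$H_{TT}$ has trace at most $1/2$ for all but at most $2k$ blocks. For such a
block $X=HX$ gives $X_T=CX_{V\setminus T}$, where
$C=(I-H_{TT})^{-1}H_{T,V\setminus T}$. From $H^2=H$ we get
$CC^T=H_{TT}(I-H_{TT})^{-1}\preceq I$, which proves (a).

For (b), let $\ell_i$ be the diagonal entry at $i$ of the projector onto the
range of $X_{F\cup\{i\}}$. By the same calculation an uncovered index has
$\ell_i>1/2$. Since $\ell_i$ is independent of the event $i\in F$, we have
$\eta\Expect\sum_i\ell_i=\Expect\sum_{i\in F}\ell_i\le k$.
\end{proof}

\paragraph{Parameters.}
Both lower bounds use
\begin{equation}\label{eq:par}
\delta=1/1500,\qquad \eta=\delta/r,\qquad m=\lceil4kr^2/\delta^2\rceil.
\end{equation}
Given $\tau\ge2$, a \emph{secret} is a number drawn uniformly from
$\{\tau^{3j}\mid j=0,\ldots,1/\delta-1\}$, and we take $b_0=\tau^{3/\delta}$. A
guess is \emph{right} if it is within a factor $\tau$ of the secret. A guess
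independent of the secret is right with probability at most $\delta$.

\subsection{Rounds and equilibration error}

\begin{theorem}\label{thm:rms}
There is an absolute constant $c>0$ such that, whenever
$1\le k\le cn^{1/r}/r^2$, there is a distribution on $\PD_n(1+3/n)$ on which
every method with $r$ rounds and width $k$ has $\err(DAE)>1/2$ with probability
at least $9/10$.
\end{theorem}

\begin{proof}
Take $\tau=20$, and $c$ small enough that $n\ge m^r$. An instance of height
zero on $V$ is a diagonal matrix of independent secrets. To form an instance of
height $h$ on $V$, where $|V|\ge m^h$, split $V$ into $m$ fixed blocks whose
sizes differ by at most one. Put an independent instance of height $h-1$ on
each block. Add a mask $G$ of level $h$ on $V$, whose marked set $F$ contains
each index independently with probability $\eta$. Our matrix is an instance of
height $r$ on $\{1,\ldots,n\}$, and Lemma~\ref{lem:pd} applies to it.

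We first show by induction that a method with $h$ rounds and width $k$, run on
an instance of height $h$, guesses right an expected fraction at most
$\delta+2h\delta/r$ of the secrets. The case $h=0$ is clear. For $h\ge1$, fix
the method's random choices, and hence its first query $X$. Call a block
\emph{exposed} if it has an index not covered by $F$. Blocks have size at most
$2|V|/m$, so by Lemma~\ref{lem:cover}(b) the expected fraction of indices in
exposed blocks is at most $4k/(\eta m)\le\delta/r$.

Condition on $F$, and write the instance as $G+S_0+S$, where $S_0$ and $S$ are
the sums of the instances on the exposed and unexposed blocks. Replace it with
$G+S_0+P^TSP$. By Lemma~\ref{lem:hide}, applied conditionally on the smaller
instances and their secrets, this changes the expected fraction of right
guesses by at most $2/n\le\delta/r$.

Fix an unexposed block, with instance $A'$. We can simulate the method on the
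modified matrix with $h-1$ rounds of access to $A'$. We sample $G$ and the
instances on the other blocks ourselves, and answer the first query with
$(G+S_0)X$. Each later query $Y$ requires one product of $A'$ with the
corresponding rows of $PY$. The induction hypothesis therefore applies to every
unexposed block. Adding the two losses of $\delta/r$ completes the induction.

Now suppose a method outputs $D$ and $E$, and let $B=DAE$. Use
$1/(D_{ii}E_{ii})$ as the guess for secret $i$. An index is marked by some mask
with probability at most $r\eta=\delta$. The expected number of indices that
are marked or guessed right is thus at most $4\delta n$, and with probability
at least $9/10$ this number is at most $n/30$. For every other index $A_{ii}$
equals the secret, so $B_{ii}\notin[1/20,20]$.

Suppose that this event occurs and that $\err(B)\le1/2$. If $x$ and $y$ are the
vectors of row and column norms of $B$, then
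\begin{equation}\label{eq:half}
\|x-\ones\|_2^2+\|y-\ones\|_2^2\le n/2.
\end{equation}
It follows that at most $n/(4\cdot19^2)$ indices have $B_{ii}>20$. The set $T$
of unmarked indices with $B_{ii}<1/20$ therefore has $|T^c|\le n/25$. The
submatrix $B_{TT}$ is diagonal, so $\|x_T\|_2\le\sqrt n/20+\|y_{T^c}\|_2$.
Hence
\[
\|(x-\ones)_T\|_2+\|(y-\ones)_{T^c}\|_2
\ge\left(\sqrt{24/25}-1/5-1/20\right)\sqrt n>0.72\sqrt n,
\]
and the squares of these two terms sum to more than $n/4$. The same holds with
$x$ and $y$ exchanged, which contradicts (\ref{eq:half}).
\end{proof}

\subsection{Rounds and condition number}

One badly scaled index is enough to ruin the condition number. This lets us
hide a single subproblem at a random location, and gain two rounds each time
the dimension grows by a factor $m$.

\begin{theorem}\label{thm:cond}
There is an absolute constant $c>0$ such that, whenever $\tau\ge2$ and
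$1\le k\le cn^{1/\lceil r/2\rceil}/r^2$, there is a distribution on
$\PD_n(1+3/n)$ on which every method with $r$ rounds and width $k$ has
$\kappa(DAE)>\tau$ with probability at least $9/10$. All diagonal entries of
these matrices are at least one.
\end{theorem}

\begin{proof}
Increasing $k$ by one, we may assume the method reads $A_{11}$. Let
$q=\lceil r/2\rceil$, use the parameters (\ref{eq:par}), and take $c$ small
enough that $n\ge m^q$.

An instance of depth zero is a $1\times1$ secret. To form an instance of depth
$h$ on $V$, where $|V|=m^h$, split $V$ into $m$ equal blocks and choose one
block $T$ uniformly. Put an instance $A'$ of depth $h-1$ on $T$, and the
identity on $V\setminus T$. Add a mask $G_1$ of level $2h-1$ on $V$ with marked
set $V\setminus T$. Then add a mask $G_2$ of level $2h$ on $V$, whose marked
set $F$ contains each index independently with probability $\eta$. Our matrix
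is an instance of depth $q$, padded with an identity block. Lemma~\ref{lem:pd}
applies to it.

Let a method make a guess at every index, and say it wins if its guess at the
secret's index is right. We show by induction that with $2h$ rounds it wins at
depth $h$ with probability at most $\delta+2h\delta/r$. Again $h=0$ is clear.

Generate $G_1$ by drawing a mask $W$ with marked set $V$, independent of $T$,
and zeroing its $T\times T$ block. Condition on $F$ and on the method's random
choices. Let $Z$ be the set of indices not covered by $F$ for the first query
$X$, and let $V'=V\setminus Z$. Let $R$ agree with $I+W$ on the rows and
columns in $Z$, and be zero elsewhere. If $T$ misses $Z$, the instance is
\[
G_2+R+S,\qquad S=G_1'+I_{V'\setminus T}+A',
\]
where $G_1'$ is a mask of level $2h-1$ on $V'$ with marked set $V'\setminus T$.
Given $T$, it is independent of $(G_2,R,A')$. Apply Lemma~\ref{lem:hide} with
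$G_2$ to replace $S$ with $P^TSP$. The first answer becomes $(G_2+R)X$.

Let $Y$ be the query the method makes on receiving $(G_2+R)X$, and let $X'$
consist of the rows of $PY$ in $V'$. These are defined without reference to
$T$, and are independent of it. Call $T$ \emph{safe} if it misses $Z$ and its
indices are covered by $V'\setminus T$ for the query $X'$. By both parts of
Lemma~\ref{lem:cover}, averaging over $F$, the probability that $T$ is not safe
is at most $(2k/\eta+2k)/m\le\delta/r$.

If $T$ is safe, condition on $T$, $G_2$, and $R$, and apply
Lemma~\ref{lem:hide} with $G_1'$ and $X'$ to replace $A'$ with $P'^TA'P'$. Now
neither of the first two answers involves $A'$, and each later answer can be
computed from one query to $A'$ of width $k$. The induction hypothesis applies.
The two replacements cost at most $4/n\le\delta/r$ in total variation, which
completes the induction.

Finally, suppose $B=DAE$ has $\kappa(B)\le\tau$. Since the method knows
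$A_{11}$, it can rescale $D$ so that $B_{11}=1$. Positive definiteness gives
$(A^{-1})_{jj}\ge1/A_{jj}$, so
\[
\kappa(B)\ge B_{ii}(B^{-1})_{jj}\ge B_{ii}/B_{jj}
\]
for all $i$ and $j$. Thus every $B_{ii}$ lies in $[1/\tau,\tau]$, and the
guesses $1/(D_{ii}E_{ii})$ win unless the secret's index is marked. Masks of
odd level never mark it, and those of even level do so with total probability
at most $q\eta\le\delta$. Hence $\Prob(\kappa(B)\le\tau)\le4\delta$.
\end{proof}

\section{Sampling methods}

In this section $A\in\PD_n(K)$, $n\ge2$, and $K$ is known. We use the
assumption on $A$ through the numbers $\beta_{ij}=A_{ij}^2/(A_{ii}A_{jj})$,
which satisfy
\begin{equation}\label{eq:beta}
\beta_{ij}\le1,\qquad \sum_j\beta_{ij}\le K.
\end{equation}
To see the second inequality, note that $\beta$ is invariant under symmetric
scaling, so we may take $I\preceq A\preceq KI$. Then
$\sum_j\beta_{ij}\le(A^2)_{ii}/A_{ii}\le K$.

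We write $\cl{a}=\min\{1,a\}$, with the conventions $0/0=0$ and $a/0=\infty$
for $a>0$. If a claimed width is at least $n$, we can read $A$ and use exact
values in place of all estimates. So we assume it is less than $n$. In
particular, we may assume $n$ exceeds any given constant.

\subsection{Entry estimates}

Our basic tool is CountSketch \cite{CCF}, in a form that remains valid when the
vector is too dense to be estimated well.

\begin{lemma}\label{lem:sketch}
Let $s\ge1$ and $0<\theta\le1$. There is a random matrix $\Omega$ with
$O(s\theta^{-2}\log n)$ columns, and a rule that computes intervals
$J_1,\ldots,J_n$ from $z^T\Omega$, such that for each $z\in\reals^n$ the
following holds with probability at least $1-n^{-10}$. Every $J_j$ contains
$z_j$, and if $\sum_j\cl{z_j^2}\le s$, then every $J_j$ lies in
$[z_j-\theta,z_j+\theta]$. The rule commutes with positive scaling of $z$.
\end{lemma}

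\begin{proof}
Give each coordinate an independent random sign and an independent random
bucket out of $\lceil8s/\theta^2\rceil$, and measure the signed sum in each
bucket. The sum in the bucket of $j$, times the sign of $j$, is $z_j$ plus
symmetrically distributed noise. If $\sum_l\cl{z_l^2}\le s$, the noise exceeds
$\theta$ in magnitude with probability at most $1/8$. This follows from a union
bound on collisions with coordinates of magnitude above one, and Chebyshev's
inequality for the rest.

Repeat $O(\log n)$ times, discard the lowest and highest quarters of the
estimates, and let $J_j$ be the smallest interval containing the others. By
Hoeffding's inequality, with the stated probability more than a quarter of the
estimates are at most $z_j$ and more than a quarter are at least $z_j$, for
every $j$. Under the condition on $z$, fewer than a quarter miss $z_j$ by more
than $\theta$.
\end{proof}

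The query $\diag(d)\Omega$ applies the lemma to every row of $A\diag(d)$ at
once.

\paragraph{State.}
Our method maintains a positive vector $p$, meant to approach the diagonal of
$A$ from below. Define
\[
x_i=A_{ii}/p_i,\qquad M_{ij}=A_{ij}^2/(p_ip_j)=x_ix_j\beta_{ij},\qquad
\phi_i=\sum_j\cl{M_{ij}}.
\]
Let $\phi(p)$ be the average of the $\phi_i$, and $\nu(p)$ the fraction of
indices with $x_i<1$. We want both to be small, so that a typical row has few
large entries, one of which is on the diagonal. Given a bound
$\phi(p)\le\Delta$ and a parameter $\delta\in(0,1)$, the set of \emph{good}
indices is
\[
\Good=\{i\mid x_i\ge1,\ \phi_i\le\Delta/\delta\}.
\]
We have $|\Good^c|\le(\nu(p)+\delta)n$. The method does not need to know
$\Good$.

\paragraph{Measurements.}
We weight the columns at random, as in precision sampling \cite{AKO}. Given a
rate $\rho\in(0,1]$, let the $t_j$ be independent. Each is zero with
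probability $1-\rho$, and otherwise is the reciprocal of a uniform variable on
$(0,1]$. For $c\ge0$,
\[
\Prob(ct_j>1)=\rho\cl{c},\qquad
\Expect\cl{ct_j}\le\rho(1+\log n)(\cl{c}+1/n).
\]
The second bound holds because $\Expect\cl{ct_j}$ is nondecreasing in $c$,
equals $\rho c(1+\log(1/c))$ for $0<c\le1$, and equals $\rho$ for $c\ge1$. By
the Chernoff bound, each good row satisfies $\sum_j\cl{M_{ij}t_j}\le s$ with
probability at least $1-n^{-10}$, for some $s=O((1+\rho\Delta/\delta)\log n)$.

A \emph{measurement} applies Lemma~\ref{lem:sketch}, with this $s$ and with
$\theta\le1/2$, to the rows of the matrix with entries
$A_{ij}(t_j/(p_ip_j))^{1/2}$. Its width is
$O(\theta^{-2}(1+\rho\Delta/\delta)\log^2n)$. Let $Y_{ij}$ be the largest
square of a point in the interval for entry $(i,j)$. Except with probability
$2n^{-9}$,
\begin{equation}\label{eq:Y}
Y_{ij}\ge M_{ij}t_j\ \mbox{ for all }i,\qquad
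Y_{ij}\le\left(\sqrt{M_{ij}t_j}+\theta\right)^2\le\max\{1,4M_{ij}t_j\}
\ \mbox{ for }i\in\Good.
\end{equation}
When $t_j>0$ we set $y_j=\max\{1,(Y_{jj}/t_j)^{1/2}\}$. Since $M_{jj}=x_j^2$,
\begin{equation}\label{eq:y}
y_j\ge\max\{1,x_j\},\qquad y_j\le2x_j\ \mbox{ for }j\in\Good.
\end{equation}
In the analysis we replace any $Y$ that violates (\ref{eq:Y}) with the exact
values $M_{ij}t_j$. We take fewer than $n$ measurements, so this changes the
outcome with probability at most $1/n$.

\subsection{Refinement}

The next lemma says that few terms are comparable to a sampled maximum. It is a
weighted form of the bound on bunch sizes of Thorup and Zwick \cite{TZ}, whose
geometric sequence of sampling rates we also use.

\begin{lemma}\label{lem:max}
Let $c_1,\ldots,c_n\ge0$, let $t$ have rate $\rho$, and let $Z=\max_jc_jt_j$.
Then $\Expect\sum_j\cl{c_j/Z}\le1/\rho$.
\end{lemma}

\begin{proof}
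The function $\psi(z)=\sum_j\cl{c_j/z}$ is continuous and nonincreasing on
$[0,\infty)$ and tends to zero. We have
$\Prob(Z\le z)=\prod_j(1-\rho\cl{c_j/z})\le e^{-\rho\psi(z)}$. For $a>0$, apply
this at the largest $z$ with $\psi(z)\ge a$, if there is one, to get
$\Prob(\psi(Z)\ge a)\le e^{-\rho a}$. Now integrate over $a$.
\end{proof}

A \emph{refinement} at rate $\rho$ takes two independent measurements in one
round, both with $\theta=1/2$. The first has rate $\rho$ and yields $t$, $Y$,
and $y$. The second has rate $\delta\rho$ and yields $t'$ and $Y'$. We set
\[
R_i=\max\Big\{1,\max_{j:\,t_j>0}Y_{ij}/y_j\Big\},\qquad
C_j=\max\Big\{1,\max_iY'_{ji}/R_i\Big\},\qquad
p_i^+=p_i\sqrt{R_iC_i}.
\]

\begin{lemma}\label{lem:refine}
If $\phi(p)\le\Delta$ and $\rho\le\delta/K$, then
\[
\Expect\phi(p^+)\le2/(\delta\rho),\qquad \Expect\nu(p^+)\le\nu(p)+13\delta.
\]
\end{lemma}

\begin{proof}
The new entry $M_{ij}^+$ is the geometric mean of $M_{ij}/(R_iC_j)$ and
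$M_{ij}/(R_jC_i)$, so
\[
\phi(p^+)\le\frac2n\sum_j\sum_i\cl{M_{ij}/(R_iC_j)}.
\]
We have $C_j\ge\max_i(M_{ij}/R_i)t_i'$, and $R$ is independent of $t'$.
Lemma~\ref{lem:max} bounds the expectation of each inner sum by
$1/(\delta\rho)$, which gives the first claim.

For the second claim, note that $x_i^+\ge1$ if $R_i\le x_i$ and $C_i\le x_i$.
For good $i$, (\ref{eq:Y}) and (\ref{eq:y}) give
$Y_{ij}/y_j\le\max\{1,4x_i\beta_{ij}t_j\}$. So $R_i>x_i$ requires
$4\beta_{ij}t_j>1$ for some $j$. By (\ref{eq:beta}) this has probability at
most $4\rho K\le4\delta$.

For good $j$ put $c_{ij}=M_{ij}/(2x_j)$. By (\ref{eq:Y}), $C_j>x_j$ requires
$8c_{ij}t_i'/R_i>1$ for some $i$. Given $R$, the expected number of such $j$ is
at most
\[
8\delta\rho\sum_i\sum_{j\in\Good}\cl{c_{ij}/R_i}.
\]
For every $i$, good or not, $R_i\ge\max_{j\in\Good}c_{ij}t_j$. By
Lemma~\ref{lem:max} the displayed quantity has expectation at most $8\delta n$.
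Adding the at most $(\nu(p)+\delta)n$ indices outside $\Good$ proves the claim.
\end{proof}

\subsection{Equilibration in $r$ rounds}

\begin{theorem}\label{thm:upper}
Let $K\ge1$, $0<\epsilon<1$, and $r\ge1$. There is a method with $r$ rounds and
width $O(r^4n^{1/r}\log^2n)$ that, for every $A\in\PD_n(K)$, returns $D$ with
$\err(DAD)\le\epsilon$ with probability at least $9/10$. The implied constant
depends only on $K$ and $\epsilon$.
\end{theorem}

\begin{proof}
The method makes $r-1$ refinements. In its last round it collects enough
measurements to run a projected stochastic gradient iteration, like that of
\cite{DB}, with no further access to $A$. We choose constants $\delta_0$,
$\theta$, and $T$ at the end, and set
\[
\delta=\delta_0/r,\qquad \rho_\ell=(\delta/K)n^{\ell/r-1},\qquad
\Delta_\ell=2/(\delta^2\rho_\ell).
\]

\emph{Initialization.} Let $p=a\ones$, where $a$ is the smallest of
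$\lceil1/\delta\rceil$ diagonal entries sampled independently and uniformly.
Then $\Expect\nu(p)\le\delta$ by symmetry, and $\phi(p)\le n\le\Delta_0$. We
read these entries during the first round. This costs no extra round, because
$a$ enters the other queries of that round only as a scalar factor, which can
be applied afterward.

\emph{Rounds $\ell=1,\ldots,r-1$.} Refine at rate $\rho_\ell$, with
$\Delta=\Delta_{\ell-1}$. The width is $O(\delta^{-3}n^{1/r}\log^2n)$. By
Lemma~\ref{lem:refine} and Markov's inequality, the bounds
$\phi(p)\le\Delta_\ell$ after round $\ell$ all hold, except with probability
$r\delta=\delta_0$. Let $\Good$ be the good set for the final $p$ and
$\Delta_{r-1}$. The expectation of $|\Good^c|/n$, restricted to the event that
these bounds hold, is at most $2\delta+13(r-1)\delta\le13\delta_0$. So with
probability at least $1-\delta_0-13\sqrt{\delta_0}$ they hold and
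$|\Good^c|\le\sqrt{\delta_0}\,n$. We condition on such a $p$.

\emph{Round $r$.} Take $1+T\lceil\theta^{-2}\rceil$ independent measurements
with rate one, accuracy $\theta$, and $\Delta=\Delta_{r-1}$. Each has width
$O(K\theta^{-2}\delta^{-4}n^{1/r}\log^2n)$. Use the first to compute $y$, and
define $N_{ij}=M_{ij}/(y_iy_j)$. By (\ref{eq:y}), $N_{ij}\le\beta_{ij}$, and
$N_{ii}\ge1/4$ for good $i$. Consider
\[
f(u)=\frac12\sum_{i,j}N_{ij}e^{u_i+u_j}-\ones^Tu
\quad\mbox{on the box}\quad \frac1{18K}\le e^{u_i}\le6,
\]
and let $g=\nabla f(u)$. If $D_{ii}^2=e^{u_i}/(p_iy_i)$, then row $i$ of $DAD$
has squared norm $1+g_i$. Therefore $\err(DAD)^2\le\|g\|_2^2/n$. On the box we
have $-1\le g_i\le36K$, the Hessian has norm at most $\Lambda=72K$, and $f$
varies by $O_K(n)$.

To estimate $g$ from a fresh measurement, replace $N_{ij}$ with the indicator
of $Y_{ij}>(1+\theta)^2y_iy_j$. For good $i$, (\ref{eq:Y}) places this between
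the indicators of $N_{ij}t_j>(1+\theta)^2$ and $N_{ij}t_j>1$. These have means
$N_{ij}/(1+\theta)^2$ and $N_{ij}$, have variance at most $N_{ij}$, and are
independent over $j$. Average over $\lceil\theta^{-2}\rceil$ measurements, and
clip the resulting estimate $\hat g_i$ to $[-1,36K]$. Its mean square error is
$O_K(\theta^2)$ for good $i$ and $O_K(1)$ otherwise, so
\[
\Expect\|\hat g-g\|_2^2=O_K(\theta^2+\sqrt{\delta_0})\,n.
\]

Starting at $u=0$, take $T$ steps $u^+=\Pi(u-\hat g/\Lambda)$, each with fresh
measurements, where $\Pi$ is projection onto the box. With $d=u^+-u$ we have
$\hat g^Td\le-\Lambda\|d\|_2^2$, and hence
\[
f(u^+)\le f(u)-(\Lambda/4)\|d\|_2^2+\|\hat g-g\|_2^2/\Lambda.
\]
Output the starting point of a uniformly chosen step. Summing over the steps
shows that, for this step,
$\Expect\|d\|_2^2=O_K(1/T+\theta^2+\sqrt{\delta_0})\,n$.

For good $i$, the exact step $u_i-g_i/\Lambda$ stays in the box. Indeed, it
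changes $u_i$ by at most one, while $g_i<0$ implies $e^{u_i}<2$ and $g_i>0$
implies $e^{u_i}>1/(6K)$. It follows that
$|g_i|\le\Lambda|d_i|+|\hat g_i-g_i|$ for good $i$. The other indices
contribute $O_K(\sqrt{\delta_0})\,n$ to $\|g\|_2^2$. Thus
\[
\Expect\err(DAD)^2=O_K(1/T+\theta^2+\sqrt{\delta_0}).
\]
Choose $1/T$, $\theta$, and $\delta_0$ small in terms of $K$ and $\epsilon$,
and apply Markov's inequality.
\end{proof}

\subsection{Bounding the condition number}

The method above may abandon a small fraction of the rows. To bound the
condition number we have to scale all of them.

\begin{theorem}\label{thm:all}
Let $L\ge1$ be an integer. Suppose $A\in\PD_n(K)$ and a positive lower bound on
its diagonal entries is known. There is a method with $4L$ rounds and width
$O(KLn^{2/L}\log^2n)$ that, with probability at least $9/10$, finds
$\hat a_i\in[A_{ii},2A_{ii}]$ for every $i$. In that case
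$D=\diag(\hat a)^{-1/2}$ satisfies $\kappa(DAD)\le2K^2$.
\end{theorem}

\begin{proof}
Normalize so that $A_{ii}\ge1$. Let $\gamma=n^{1/L}$ and $\rho_q=\gamma^q/n$.
For $q=1,\ldots,L$, let $S_q$ contain each index independently with probability
$\rho_q$, so $S_L$ contains every index. We maintain a set $\Res$ of resolved
indices, initially empty, and run $2L$ phases of two rounds each.

The first round of a phase estimates $\sum_{j\in\Res}A_{ij}^2/\hat a_j$ within
a factor two for all $i$. These are squared row norms, so $O(\log n)$ Gaussian
vectors suffice, with failure probability $n^{-9}$. Let $p_i$ be one plus the
estimate. Then
\begin{equation}\label{eq:p}
(A_{ii}/4)\sum_{j\in\Res}\beta_{ij}\le p_i\le3KA_{ii}.
\end{equation}
The second round applies Lemma~\ref{lem:sketch}, for each $q$, to the rows of
$A$ with column weights $p_j^{-1/2}$ on $S_q\setminus\Res$ and zero elsewhere.
We use $\theta=1/3$ and $s=120K\gamma^2\Gamma$, where $\Gamma$ is a large
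constant times $\log n$. For each $i\in S_q\setminus\Res$ this gives an
interval $[a,b]$ containing $A_{ii}$. If $b\le2a$, we set $\hat a_i=b$ and add
$i$ to $\Res$. With probability $1-O(1/n)$ no estimate or sketch fails.

To track progress we define deterministic sets $U_{q,\ell}$. Let
$U_{0,\ell}=\emptyset$, and let $U_{q,0}$ contain every index for $q\ge1$. For
$q,\ell\ge1$, let $z_j=z_j(q,\ell)$ be the least $z\ge0$ with
\[
\sum_{i\notin U_{q-1,\ell-1}}\cl{\beta_{ij}/z}\le\Gamma/\rho_{q-1}.
\]
Equality holds if $z_j>0$, and $z_j=0$ if $q=1$. Put
\[
U_{q,\ell}=\Big\{i\ \Big|\ \sum_{j\in U_{q,\ell-1}}\cl{\beta_{ij}/z_j}
>5\gamma\Gamma/\rho_{q-1}\Big\}.
\]
Summing over $i\notin U_{q-1,\ell-1}$ gives
$|U_{q,\ell}|\le|U_{q-1,\ell-1}|+|U_{q,\ell-1}|/(5\gamma)$. By induction
$|U_{q,\ell}|\le n2^\ell(5\gamma)^{q-\ell}$, so $U_{L,2L}$ is empty.

By Chernoff bounds, with probability $1-O(1/n)$ the samples satisfy, for all
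$q$ and $\ell$,
\begin{align}
\sum_{i\in S_{q-1}\setminus U_{q-1,\ell-1}}\cl{\beta_{ij}/z_j}&\ge1
&&\mbox{whenever }z_j>0,\label{eq:c1}\\
\sum_{j\in S_q\cap U_{q,\ell-1}}\cl{\beta_{ij}/z_j}&\le10\gamma^2\Gamma
&&\mbox{whenever }i\notin U_{q,\ell}.\label{eq:c2}
\end{align}
We claim that after phase $\ell$ we have $S_q\setminus\Res\subseteq U_{q,\ell}$
for all $q$. This is trivial for $\ell=0$. If it holds after phase $\ell-1$,
then (\ref{eq:p}) and (\ref{eq:c1}) give $p_j\ge A_{jj}z_j/4$ in phase $\ell$.
Take an unresolved $i\in S_q\setminus U_{q,\ell}$, and scale its weighted row
so that the diagonal entry is one. This row is supported on
$S_q\cap U_{q,\ell-1}$, and its nonzero squared entries are
\[
\beta_{ij}\frac{A_{jj}}{p_j}\frac{p_i}{A_{ii}}\le12K\beta_{ij}/z_j.
\]
By (\ref{eq:c2}) it meets the condition of Lemma~\ref{lem:sketch}. The interval
for $A_{ii}$ therefore lies in $[2A_{ii}/3,4A_{ii}/3]$, and $i$ is resolved.
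This proves the claim, and so every index is resolved after phase $2L$.

The bound on $\kappa$ is the known bound for Jacobi scaling \cite{JLMST}, with
an extra factor two. If $I\preceq SAS\preceq KI$, then $DAD=Z(SAS)Z$, where $Z$
is diagonal and $1/(2K)\le Z_{ii}^2\le1$.
\end{proof}

\section{Applications}

\paragraph{Stochastic gradient methods.}
Theorem~\ref{thm:rms} shows that a method of constant width needs
$\Omega(\log n/\log\log n)$ iterations in the worst case to reach RMS error
$1/2$. This covers the method of \cite{DB} with any step sizes, regularization,
averaging, or probing vectors. No such method has an iteration bound that
depends only on the accuracy and the optimal condition number.

\paragraph{Block methods.}
Fix $K>1$ and $\epsilon\le1/2$, and let $\log^7n\le k\le n$. At width $k$, the
number of rounds needed to reach error $\epsilon$ on $\PD_n(K)$ is
$\Theta(\log n/\log k)$. For large $n$, Theorem~\ref{thm:rms} excludes
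$r\le\log n/(2\log k)$, and Theorem~\ref{thm:upper} applies with
$r=\lceil14\log n/\log k\rceil$. By Theorems~\ref{thm:cond} and~\ref{thm:all},
the same order of rounds is necessary and sufficient for condition number
$2K^2$, given a lower bound on the diagonal.

\paragraph{Preconditioning.}
For each fixed $r\ge2$, a bounded condition number costs polynomially more
products on $\PD_n(K)$ than a small RMS error. With two rounds, for example,
width $O(\sqrt n\log^2n)$ gives any fixed RMS error, while any prescribed bound
on the condition number needs width $\Omega(n)$. Our bounds for the condition
number, with exponents $2/r$ and $8/r$ when four divides $r$, do not determine
the exact exponent.

\section{Variants}

\paragraph{Smaller entries.}
We have $b_h\le n^{15}b_{h-1}^2$, so the matrices in Theorem~\ref{thm:rms} have
entries of size at most $n^{O(2^r)}$, and those in Theorem~\ref{thm:cond} at
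most $(n\tau)^{O(2^r)}$. In Theorem~\ref{thm:rms} the shifts $\lambda_h$ serve
only to place $A$ in $\PD_n(1+3/n)$. With $\lambda_h=0$ the same proof gives
the same lower bound for symmetric, possibly indefinite, matrices with entries
$O(n^{6r})$. These matrices almost surely have no zero on the diagonal. Each
nonzero entry then belongs to a permutation of nonzero entries, namely a
transposition or the identity. By the Sinkhorn--Knopp theorem \cite{SK}, a
matrix with this property can be equilibrated exactly.

\paragraph{Diagonal estimation.}
The proof of Theorem~\ref{thm:rms} also applies to estimating the diagonal to
relative accuracy. Under the same hypothesis, with probability at least $9/10$
a method estimates at most $n/30$ diagonal entries to within a factor $20$.
Rounds therefore matter a great deal for relative error, in contrast to
Frobenius error \cite{Amsel}.

\paragraph{General matrices.}
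Our upper bounds rely on symmetry and on (\ref{eq:beta}). We have not shown
that width near $n^{1/r}$ suffices for general nonsymmetric or indefinite
matrices, which may be harder.

\end{document}
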